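\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\RS}{\mathrm{RSupp}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Optimal row norm thresholds for tuning-free joint sparsity recovery under Poisson noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the row sparsity pattern of a nonnegative $K\times N$ matrix from Poisson counts. Chunikhina, Raich and Nguyen showed that, under the restricted isometry property, confidence-constrained minimization succeeds once the squared row norms exceed a multiple of the total count. With the same hypothesis on the mixing matrices, we replace the total count by $\mu(\sqrt{NL}+L)+L^2$, where $\mu$ is the unknown peak intensity, $p$ is the error probability and $L=\log(K/p)$. For $p\le 1/K$, no confidence set improves any of these terms by more than a constant factor. A weighted confidence set adapts to the Fisher information and, in an optimal way, to the effective width of each row. When the isometry constant is small, we reach the first threshold in polynomial time.
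\end{abstract}

\section{Introduction}

\subsection{Background}

In the multiple measurement vector (MMV) problem, several sparse signals share one support, which has to be found from a few linear measurements of each. When the measurements are photon counts, the noise is Poisson. Its variance is unknown and changes from one detector to the next, and at low intensity its tails are far from Gaussian.

Most of the theory of Poisson compressed sensing concerns the estimation error for a single vector. It includes bounds for penalized likelihood \cite{RWHM}, minimax rates \cite{JRW,RMS}, a weighted Lasso \cite{Hunt}, and computable risk bounds for $\ell_1$ minimization \cite{JN}. In \cite{Kota} there are several vectors, but the Poisson law describes the signals and not the noise.

The closest work is that of Chunikhina, Raich and Nguyen \cite{CRN}, who minimize the number of nonzero rows over a confidence set. Their method needs no tuning, and they give conditions for exact recovery of the pattern. These conditions grow with the total number of photons, and no converse is given.

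\subsection{Our contributions}

We obtain the following: 1) a confidence set that retains the least squares guarantee of \cite{CRN} and also succeeds under a condition involving only peak intensities (Theorem \ref{thmLS}); 2) a weighted confidence set whose guarantee depends on the Fisher information and on the width of each row (Theorem \ref{thmW}); 3) lower bounds that match both results up to absolute constants, the first when $p\le1/K$ or $\mu\ge L$, and the second when $\mu\ge L$ (Theorem \ref{thmLow}); and 4) a polynomial-time algorithm with the threshold of Theorem \ref{thmLS}, which knows neither the sparsity nor the intensity (Theorem \ref{thmAlg}).

\subsection{Notations}

\begin{itemize}
\item $[K]=\{1,\dots,K\}$. A matrix $X$ has columns $x_i$ and rows $x^l$, and $X_D$ consists of the rows indexed by $D$. For a mixing matrix $A_i$, the submatrix $A_{i,T}$ consists of the columns indexed by $T$.
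\item $\RS(X)$ is the set of indices of nonzero rows, and $\|X\|_{R^0}=|\RS(X)|$.
\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $A^+$ the pseudoinverse and $\circ$ the entrywise product. Inequalities, positive parts $z_+$ and the addition of scalars act entrywise on vectors.
\item As in \cite{CRN}, $A$ has the restricted isometry property (RIP) with constant $\delta_{2s}$ if $(1-\delta_{2s})\|v\|_2\le\|Av\|_2\le(1+\delta_{2s})\|v\|_2$ whenever $\|v\|_0\le2s$.
\item $C,C_1,C_2,\dots$ are absolute constants. We have not tried to make any constant small.
\end{itemize}

\section{Problem formulation: row sparsity patterns from Poisson counts}

The mixing matrices $A_1,\dots,A_N\in\mathbb{R}_+^{M\times K}$ are known and $\tilde X\in\mathbb{R}_+^{K\times N}$ is unknown. We observe independent counts
\[
y_i(j)\sim\mathrm{Poisson}(\lambda_i(j)),\qquad \lambda_i=A_i\tilde x_i,\qquad i\in[N],\ j\in[M].
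\]
We stack the counts into $y\in\mathbb{R}^{MN}$ and the vectors $A_ix_i$ into $\lambda(X)$, and write $\lambda=\lambda(\tilde X)$. The setting of \cite{CRN} is $N\ll M\ll K$. We assume only $M,N\le K$ and $K\ge4$, and the $A_i$ need not be distinct or of full rank. Fix $p\in(0,1/4]$ and put
\[
L=\log(K/p),\quad S=\RS(\tilde X),\quad s=|S|,\quad \gamma=\min_{l\in S}\|\tilde x^l\|_2,\quad
\mu_i=\|\lambda_i\|_\infty,\quad \mu=\max_i\mu_i .
\]
In the recovery theorems $s\ge1$. Let $\kappa$ be the largest number such that $\|A_iv\|_2\ge\kappa\|v\|_2$ for all $i$ and all $v$ with $\|v\|_0\le2s$. Under RIP, $\kappa\ge1-\delta_{2s}$.

We call an estimator $\hat X$ \emph{honest} if, for every $\tilde X\ge0$, it satisfies $\|\hat X\|_{R^0}\le\|\tilde X\|_{R^0}$ with probability at least $1-p$. Minimizing $\|X\|_{R^0}$ over any confidence set of level $1-p$ gives an honest estimator. We ask how large the rows of $\tilde X$ must be for such an estimator to find $S$.

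\section{Background on row sparsity recovery}

\subsection{Global confidence sets}

Let $\psi=\|y\|_1$ be the total count. The least squares (LS) set of \cite{CRN} is $\{X\ge0:\|y-\lambda(X)\|_2^2\le\epsilon_{LS}\}$, and its radius can be written as
\[
\epsilon_{LS}=\Lambda_1+k_p\sqrt{2\Lambda_1^2+\Lambda_1},\qquad
\Lambda_1=\Big(k_p/2+\sqrt{\psi+k_p^2/4}\Big)^2,\qquad k_p=\sqrt{2/p-1}.
\]
Theorem 1 of \cite{CRN} gives exact recovery if
\begin{equation}\label{old}
(1-\delta_{2s})^2\gamma^2\ge4\epsilon_{LS}.
\end{equation}
The right side is at least $8\psi/\sqrt p$. Theorem 2 of \cite{CRN} treats a maximum likelihood (ML) set, for which the corresponding quantity is at least $18MN\psi$.

\subsection{Gaussian noise}

More is known for Gaussian noise of unit variance. Under a coherence condition, the thresholded group Lasso finds the pattern when $\gamma^2$ is of order $N+\log K$ \cite{LPTV}. For identity mixing matrices the optimal order is $\sqrt{N\log K}+\log K$ \cite{BMNT}, and rows that are themselves sparse are studied in \cite{KLW}. Wahl \cite{Wahl} handles correlated groups by comparing norms of projections. Building on \cite{Nda}, Liu et al.\ \cite{LLZY} recover both the rows and the individual entries by iterative thresholding under RIP. With about $n$ nonzero entries per row, they need $\gamma^2$ of order $\log K+n\log(sN)$ and a lower bound on every nonzero entry.

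\subsection{Discussion}

The radius $\epsilon_{LS}$ pays for the noise in all $MN$ coordinates. Yet a pattern that misses $d$ rows can be refuted inside a subspace of dimension $Nd$. The mean noise energy in that subspace can also be subtracted, so that only its fluctuation matters. For Poisson data, both the mean and the size of the fluctuation must be estimated, for all subspaces at once, from counts that may be mostly zero.

\section{Confidence-constrained minimization with local constraints}

We keep the program of \cite{CRN},
\begin{equation}\label{prog}
\text{minimize }\|X\|_{R^0}\quad\text{subject to }X\in\mathcal S,
\end{equation}
and change the set $\mathcal S$. Below, a \emph{pair} $(T,D)$ consists of disjoint subsets of $[K]$ with $D\neq\emptyset$. Each pair tests whether the rows $D$ are missing from the pattern $T$. Testing a linear model against a family of enlargements follows Baraud, Huet and Laurent \cite{BHL}.

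\subsection{Least squares framework}

For a positive semidefinite matrix $G$ of order $MN$, set
\[
U(G)=y\tp Gy-\sum_jG(j,j)y(j),\qquad \hat b=4\|y\|_\infty+25L,
\]
\[
r_d(G)=46\sqrt{dL\,U(G\circ G)}+1640\,dL\,\hat b\,\|G\|.
\]
The statistic $U(G)$ is unbiased for $\lambda\tp G\lambda$. We have $U(G\circ G)\ge0$, because the counts are nonnegative integers.

Let $P_T$ be the orthogonal projection onto $\{\lambda(X):X\in\mathbb{R}^{K\times N},\ \RS(X)\subseteq T\}$, and let $Q_{T,D}=P_{T\cup D}-P_T$. This is a block diagonal projection with $N$ blocks, each of rank at most $|D|$.

\begin{Def}
The set $\mathcal S_{LS}$ consists of all $X\ge0$ such that $\|y-\lambda(X)\|_2^2\le\epsilon_{LS}$ and
\[
U(Q_{T,D})\le r_{|D|}(Q_{T,D})\quad\text{for every pair $(T,D)$ with }T=\RS(X).
\]
\end{Def}

\subsection{Weighted framework}

Assign each photon independently and uniformly to one of three groups. This gives independent vectors $y^0,y',y''$, each with independent $\mathrm{Poisson}(\lambda(j)/3)$ entries. The first provides the weights
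\[
m=4y^0+25L,\qquad W_i=\mathrm{diag}(m_i)^{-1/2}.
\]
The second proposes directions and the third tests them, in the spirit of \cite{WR}.

Call $(T,D)$ \emph{admissible} if every $A_{i,T\cup D}$ has linearly independent columns. For such a pair let $\Gamma_i=(W_iA_{i,T\cup D})^+$ and $\sigma=\max_i\|\Gamma_i\|$. Let $Z'$ and $Z''$ have columns $3\Gamma_iW_iy_i'$ and $3\Gamma_iW_iy_i''$. Their rows are indexed by $T\cup D$.

For $z\in\mathbb{R}^N$ and $k\in[N]$, let $f_k(z)$ keep the $k$ largest entries of $z_+$, with ties broken by index, and set the others to zero. Let $f_0(z)$ be the all-ones vector. Let $\mathcal F(z)$ be the set of unit vectors obtained by normalizing the nonzero vectors among $f_0(z),\dots,f_N(z)$.

\begin{Def}
The set $\mathcal S_W$ consists of all $X\ge0$ such that, for every admissible pair $(T,D)$ with $T=\RS(X)$,
\begin{equation}\label{Wcon}
\sum_{l\in D}\ \max_{f\in\mathcal F((z')^l)}\langle f,(z'')^l\rangle\le18\,\sigma|D|\sqrt L .
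\end{equation}
\end{Def}

Both sets are built from the counts, the mixing matrices and $p$ alone.

\section{Exact recovery of the pattern: guarantees and lower bounds}

We first state that the two sets are valid, then give the recovery theorems, and end with their converses. All proofs are in the Appendix.

\begin{prop}[Coverage]\label{propCov}
For all nonnegative mixing matrices and every $\tilde X\ge0$, each of $\mathcal S_{LS}$ and $\mathcal S_W$ contains $\tilde X$ with probability at least $1-p$.
\end{prop}

Thus both versions of (\ref{prog}) are honest.

\begin{thm}[Exact recovery, LS framework]\label{thmLS}
Let
\[
R=\Big(L\sum_{i=1}^N\mu_i^2\Big)^{1/2}+\mu L+L^2\ \le\ \mu(\sqrt{NL}+L)+L^2 .
\]
With probability at least $1-p$, the program (\ref{prog}) with $\mathcal S=\mathcal S_{LS}$ is feasible, every solution $\hat X$ has $\|\hat X\|_{R^0}\le s$, and the set $D=S\setminus\RS(\hat X)$ of missed rows satisfies
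\[
\kappa^2\|\tilde X_D\|_F^2\le\min\{4\epsilon_{LS},\ C|D|R\}.
\]
On this event, $\RS(\hat X)=S$ whenever
\begin{equation}\label{new}
\kappa^2\gamma^2>\min\{4\epsilon_{LS},\ CR\}.
\end{equation}
\end{thm}

Apart from the case of equality, (\ref{old}) implies (\ref{new}). If the detectors are evenly lit and $\mu\ge L$, then $\psi$ is of order $MN\mu$, and the required $\gamma^2$ falls by a factor of order
\[
\frac{MN}{\sqrt p\,(\sqrt{NL}+L)}.
\]
The range of intensities also widens. Since $\kappa^2s\gamma^2\le\|\lambda\|_2^2\le\mu\,\E\psi$, condition (\ref{old}) forces $\mu\ge4s$ whenever $\epsilon_{LS}\ge\E\psi$. Condition (\ref{new}) can hold with $\mu\ll1$.

For the next theorem, let $\kappa_*\ge0$ be the largest number such that
\[
\sum_{j=1}^M\frac{(A_iv)(j)^2}{\lambda_i(j)+L}\ge\kappa_*^2\|v\|_2^2\qquad\text{for all $i$ and all $v$ with }\|v\|_0\le2s .
\]
The left side is the Fisher information form after a background of intensity $L$ is added. Define the \emph{width} of a nonzero row $x$ as $n(x)=\|x\|_1^2/\|x\|_2^2\in[1,N]$, and put
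\[
\Psi(n)=L+n\log\Big(1+\frac{NL}{n^2}\Big).
\]

\begin{thm}[Exact recovery, weighted framework]\label{thmW}
Suppose that
\begin{equation}\label{Wcond}
\kappa_*^2\|\tilde x^l\|_2^2\ge C\,\Psi\big(n(\tilde x^l)\big)\qquad\text{for every }l\in S .
\end{equation}
Then, with probability at least $1-p$, the program (\ref{prog}) with $\mathcal S=\mathcal S_W$ is feasible and all its solutions have pattern $S$.
\end{thm}

We always have $\Psi(n)\le\sqrt{NL}+L$ and $\kappa_*^2\ge\kappa^2/(\mu+L)$. So $C(\mu+L)(\sqrt{NL}+L)$ takes the place of $18MN\psi$ in the ML theorem of \cite{CRN}. The gain is larger for narrow rows and for wide rows. In particular, $\Psi(n)$ is of order $L$ when $n$ is proportional to $N$, as is typical of the rows simulated in \cite{CRN}. The widths may differ from row to row, and no lower bound on individual entries is needed. For $n\le\sqrt{NL}$, rates of the form $\Psi(n)$ are familiar from the detection of one sparse vector in Gaussian white noise \cite{Bar,LGS}.

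The first converse holds for arbitrary mixing matrices. It uses the second moment method with a sparse prior, as in \cite{Bar}. We say that an estimator, possibly randomized, \emph{fails} on a matrix if it returns a wrong pattern with probability greater than $p$ when that matrix is the truth.

\begin{prop}[Local lower bound]\label{propLow}
Let $X^0\ge0$ and $\lambda^0=\lambda(X^0)$, and let $\mathcal L$ index at least $K/2$ zero rows of $X^0$. Suppose that $J\in(0,\infty)$ satisfies $\sum_jA_i(j,l)^2/\lambda^0_i(j)\le J$ for all $i\in[N]$ and $l\in\mathcal L$, where $0/0=0$. Fix $n\in[N]$. Consider the matrices obtained from $X^0$ by filling one row $l\in\mathcal L$ with $n$ equal positive entries and $N-n$ zeros, so that its squared norm is $\Psi(n)/(4J)$. Every estimator fails on $X^0$ or on one of these matrices.
\end{prop}

\begin{thm}[Optimality]\label{thmLow}
Let $s\ge2$, let $q\ge5000s\lceil\log_2K\rceil$ be a prime, and let $M=sq^2+1\le K$. There are nonnegative mixing matrices with $\delta_{2s}\le1/20$ for which the following holds. Let $\bar\mu\ge2L/q$, and let $\mathcal X$ be the set of nonnegative matrices with $s-1$ or $s$ nonzero rows and $\mu\le\bar\mu$.
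\begin{enumerate}
\item Every estimator fails on a matrix in $\mathcal X$ with $\gamma^2\ge\bar\mu(\sqrt{NL}+L)/32$.
\item Every honest estimator fails on a matrix in $\mathcal X$ with $\gamma\ge\log(1/p)/100$.
\item If $\bar\mu\ge L$ and $n\in[N]$, every estimator fails on a matrix in $\mathcal X$ that has $s-1$ rows of width $N$ and at most one further row, of width $n$, and that satisfies (\ref{Wcond}) with $1/20$ in place of $C$.
\end{enumerate}
\end{thm}

Suppose that $p\le1/K$ or $\bar\mu\ge L$. In the range of Theorem \ref{thmLow}, the worst-case threshold on $\gamma^2$ for honest recovery is then
\[
\bar\mu(\sqrt{NL}+L)+L^2
\]
up to absolute constants. This range includes intensities far below one photon per detector. Part 3 shows that the dependence on the width in Theorem \ref{thmW} is optimal for every $n$.

\section{Solution: thresholding approach}

The program (\ref{prog}) is combinatorial. We now adapt hard thresholding pursuit \cite{Fou}. Rows are ranked by unbiased estimates of their energy, and the radii $r_1$ decide when to stop.

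Dense nonnegative matrices acquire a small isometry constant only after recentering; see \cite{Hunt}. We therefore allow known matrices $B_i\in\mathbb{R}^{M\times M}$, possibly the identity, and put $\Phi_i=B_iA_i$. For $T\subseteq[K]$, let $\Theta_i$ be the $K\times M$ matrix with rows
\[
(\Theta_i)_T=\Phi_{i,T}^+B_i,\qquad
(\Theta_i)_{T^c}=\Phi_{i,T^c}\tp(\mathrm{Id}-\Phi_{i,T}\Phi_{i,T}^+)B_i .
\]
For $E\subseteq[K]$, let $G_{T,E}$ be block diagonal with blocks $(\Theta_i)_E\tp(\Theta_i)_E$. We write $G_{T,l}$ when $E=\{l\}$, so that $G_{T,E}=\sum_{l\in E}G_{T,l}$.

\begin{algorithm}
\caption{Row thresholding with unbiased energies}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1$ \TO $K$}
\STATE $T\gets\emptyset$
\FOR{$t=1$ \TO $\lceil\log_2(K\hat b)\rceil$}
\STATE $T\gets$ the $k$ indices $l\in[K]$ with the largest $U(G_{T,l})$
\ENDFOR
\IF{$U(G_{T,l})\le r_1(G_{T,l})$ for all $l\notin T$}
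\RETURN $T$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The number of arithmetic operations is polynomial in $K$ and $\log\hat b$.

\begin{thm}[Exact recovery in polynomial time]\label{thmAlg}
Suppose that every $\Phi_i$ has RIP with $\delta_{2s}\le1/20$ and that $\|B_i\|\le w$. If $\gamma^2\ge Cw^2R$, then Algorithm \ref{alg} returns $S$ with probability at least $1-p$.
\end{thm}

\section{Conclusion}

With local constraints, the row norm needed for tuning-free recovery is governed by the peak intensity instead of the total count. We determined its order, refined it according to the width of each row, and reached the unrefined threshold in polynomial time. We have not shown that the term $L^2$ is necessary when $p$ is fixed and $\mu\ll L$. We also do not know whether (\ref{Wcond}) suffices for a polynomial-time method.

\section{Appendix}

\subsection{Auxiliary lemmas}

For $\zeta\sim\mathrm{Poisson}(\nu)$ and $t\ge0$, Chernoff's bound gives
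\begin{equation}\label{tails}
\PP(\zeta>2\nu+t)\le e^{-t},\qquad \PP(\zeta<\nu/2-t)\le e^{-t},\qquad \PP(\zeta<\nu-t\sqrt\nu)\le e^{-t^2/2}.
\end{equation}

If $|T|\le s$ and $|S\setminus T|=d$, then $|T\setminus S|\le d$. Hence there are at most $s^d(K-s+1)^d\le K^{2d}$ such sets $T$. Call a pair $(T,D)$ \emph{relevant} if $T=S$, or if $|T|\le s$ and $D=S\setminus T$. At most $2K^{2d}$ relevant pairs have $|D|=d$. Our union bounds use
\begin{equation}\label{sum}
4K^2e^{-5L}\le\sum_{d\ge1}K^{2d}e^{-4dL}=\sum_{d\ge1}(p^4/K^2)^d\le p/128 .
\end{equation}

\begin{lem}\label{lemMGF}
Let $\zeta\sim\mathrm{Poisson}(\nu)$, and let $b>0$ with $b\ge\nu$. For every real $t$,
\begin{equation}\label{mgf}
\E\big[e^{t(\zeta-\nu)}1\{\zeta\le b\}\big]\le1+\frac\nu b\big(e^{bt^2}-1\big)\le e^{bt^2}.
\end{equation}
For independent variables $\zeta_j$ of this kind with parameters $\nu_j,b_j$, real numbers $a_j$, and $u>0$,
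\begin{equation}\label{lin}
\PP\Big(\zeta_j\le b_j\text{ for all }j,\ \ \sum_ja_j(\zeta_j-\nu_j)>2\big(u\textstyle\sum_jb_ja_j^2\big)^{1/2}\Big)\le e^{-u}.
\end{equation}
\end{lem}

\begin{proof}
By convexity, $e^{ax}\le1+(x/b)(e^{ab}-1)$ for $x\in[0,b]$. If $t\le1$, the expectation is at most $\exp(\nu(e^t-1-t))\le e^{\nu t^2}$, and we take $a=t^2$ and $x=\nu$. If $t>1$, we drop the factor $e^{-t\nu}$ and take $a=t$ and $x=\zeta$. This gives the bound $1+(\nu/b)(e^{bt}-1)$, and $t\le t^2$. Finally, (\ref{lin}) follows from (\ref{mgf}) by Chernoff's bound.
\end{proof}

The next lemma is a Poisson counterpart of Zhou's sparse Hanson--Wright inequality \cite{Zhou}. Its main feature is that the truncation level does not multiply the variance term. Put
\[
b=2\mu+5L,\qquad\Omega=\{\|y\|_\infty\le b\},\qquad V(G)=\sum_{j,k}G(j,k)^2\lambda(j)\lambda(k).
\]

\begin{lem}\label{lemU}
Let $u>0$ and let $G,H$ be fixed positive semidefinite matrices. Suppose that $H$ has nonnegative entries and row sums at most $h$. For each of the inequalities
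\begin{align}
|U(G)-\lambda\tp G\lambda|&\le\tfrac14\lambda\tp G\lambda+16\sqrt{uV(G)}+28ub\|G\|,\label{UG}\\
|U(H)-\lambda\tp H\lambda|&\le\tfrac12\lambda\tp H\lambda+284ubh,\label{UH}
\end{align}
the probability that $\Omega$ occurs and the inequality is false is at most $4e^{-u}$.
\end{lem}

\begin{proof}
We may assume $G\ne0$. With $\eta=y-\lambda$,
\[
U(G)-\lambda\tp G\lambda=2\langle G\lambda,\eta\rangle+\Delta,\qquad \Delta=\eta\tp G\eta-\sum_jG(j,j)y(j).
\]
By (\ref{lin}), outside a subset of $\Omega$ of probability at most $2e^{-u}$, we have on $\Omega$
\[
2|\langle G\lambda,\eta\rangle|\le4\sqrt{ub\|G\|\,\lambda\tp G\lambda}\le\tfrac14\lambda\tp G\lambda+16ub\|G\| .
\]

To bound $\Delta$, split the photons by fair coins, so that $y=y^{(1)}+y^{(2)}$ with independent $\mathrm{Poisson}(\lambda/2)$ parts. Put $\eta^{(a)}=y^{(a)}-\lambda/2$. Then
\[
4\langle\eta^{(1)},G\eta^{(2)}\rangle=\eta\tp G\eta-(y^{(1)}-y^{(2)})\tp G(y^{(1)}-y^{(2)}).
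\]
Given $y$, the entries of $y^{(1)}-y^{(2)}$ are independent and centered, with variances $y(j)$. Hence $\Delta=\E[4\langle\eta^{(1)},G\eta^{(2)}\rangle\mid y]$, and Jensen's inequality gives
\[
\E[e^{t\Delta}1_\Omega]\le\E\big[e^{4t\langle\eta^{(1)},G\eta^{(2)}\rangle}1\{y^{(1)}\le b\}1\{y^{(2)}\le b\}\big].
\]
Let $g_j,g_j'$ be standard normal and let $\beta_j,\beta_j'$ be Bernoulli with mean $\lambda(j)/(2b)$, all independent. For $\nu=\lambda(j)/2$, the middle term of (\ref{mgf}) equals $\E\exp(t\sqrt{2b}\,\beta_jg_j)$. We apply this first to $y^{(1)}$ and then to $y^{(2)}$. With $\tau=8bt$ we obtain
\[
\E[e^{t\Delta}1_\Omega]\le\E\exp\Big(\tau\sum_{j,k}G(j,k)\beta_j\beta_k'g_jg_k'\Big).
\]
Let $|t|\le1/(12b\|G\|)$, so that $\tau^2\|G\|^2\le1/2$. Given $\beta,\beta'$, let $\varsigma_r\le\|G\|$ be the singular values of the matrix $(G(j,k)\beta_j\beta_k')$. The Gaussian expectation is
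\[
\prod_r(1-\tau^2\varsigma_r^2)^{-1/2}\le\exp\Big(\tau^2\sum_{j,k}G(j,k)^2\beta_j\beta_k'\Big).
\]
For $a\in[0,1]$ we have $\E e^{a\beta_j}\le e^{a\lambda(j)/b}$. We use this to integrate over $\beta$ and then over $\beta'$. The coefficients lie in $[0,1]$ both times, because $\sum_kG(j,k)^2\le\|G\|^2$ and $\lambda\le b$. The result is
\[
\E[e^{t\Delta}1_\Omega]\le e^{64t^2V(G)}.
\]
Apply Chernoff's bound with $|t|=\min\{\sqrt{u/(64V(G))},\,1/(12b\|G\|)\}$. It gives $|\Delta|\le16\sqrt{uV(G)}+12ub\|G\|$ on $\Omega$, outside a set of probability at most $2e^{-u}$. This proves (\ref{UG}).

For (\ref{UH}), note that $\|H\|\le h$ and $V(H)\le h\,\lambda\tp H\lambda$. So $16\sqrt{uV(H)}\le\frac14\lambda\tp H\lambda+256uh$. Now apply (\ref{UG}) to $H$ and use $b\ge1$.
\end{proof}

The matrix $G\circ G$ is positive semidefinite by the Schur product theorem. Its row sums are at most $\|G\|^2$, and $\lambda\tp(G\circ G)\lambda=V(G)$. Call $G$ \emph{$d$-regular} if (\ref{UG}) and (\ref{UH}) hold with $u=4dL$, $H=G\circ G$ and $h=\|G\|^2$. Then
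\begin{equation}\label{reg}
\PP(\Omega\text{ occurs and $G$ is not $d$-regular})\le8e^{-4dL}.
\end{equation}
Let $\Omega_0=\Omega\cap\{\|y\|_\infty\ge\mu/2-5L\}$. By (\ref{tails}) and (\ref{sum}), $\PP(\Omega_0^c)\le p/128$. On $\Omega_0$ we have $b\le\hat b\le9b$. Note also that $Lb\le5R$.

\begin{lem}\label{lemNull}
On $\Omega_0$, if $G$ is $d$-regular and $G\lambda=0$, then $U(G)\le r_d(G)$.
\end{lem}

\begin{proof}
By (\ref{UH}), $V(G)\le2U(G\circ G)+568ub\|G\|^2$. Substituting into (\ref{UG}) gives $U(G)\le23\sqrt{uU(G\circ G)}+410ub\|G\|$. Now use $u=4dL$ and $b\le\hat b$.
\end{proof}

\subsection{Proof of Proposition \ref{propCov}}

\emph{The set $\mathcal S_{LS}$.} Let $\Lambda=\|\lambda\|_1$. As computed in \cite{CRN}, $\|y-\lambda\|_2^2$ has mean $\Lambda$ and variance $\sum_j(2\lambda(j)^2+\lambda(j))\le2\Lambda^2+\Lambda$. By Cantelli's inequality, it exceeds $\Lambda+k_p\sqrt{2\Lambda^2+\Lambda}$ with probability at most $p/2$. Next, $\Lambda>\Lambda_1$ implies $\psi<\Lambda-k_p\sqrt\Lambda$. By (\ref{tails}) this has probability at most $e^{1/2-1/p}\le p/8$. Hence $\|y-\lambda\|_2^2\le\epsilon_{LS}$ with probability at least $1-5p/8$.

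Let $\mathcal E_1$ be the event that this inequality holds, $\Omega_0$ occurs, and $Q_{T,D}$ is $|D|$-regular for every relevant pair. By (\ref{sum}) and (\ref{reg}),
\[
\PP(\mathcal E_1^c)\le5p/8+p/128+p/8<p .
\]
Since $Q_{S,D}\lambda=0$, Lemma \ref{lemNull} shows that $\tilde X\in\mathcal S_{LS}$ on $\mathcal E_1$.

\emph{The set $\mathcal S_W$.} Put $\nu=\lambda/3$ and $b_j=2\nu(j)+5L$. By (\ref{tails}) and (\ref{sum}), with probability at least $1-p/128$,
\begin{equation}\label{caps}
y^0(j)\ge\nu(j)/2-5L\quad\text{and}\quad y^0(j),\,y'(j),\,y''(j)\le b_j\quad\text{for all }j .
\end{equation}
Condition on a value of $y^0$ that satisfies these bounds. Then
\begin{equation}\label{mb}
b_j\le m(j)\le45(\lambda(j)+L).
\end{equation}
Let $(T,D)$ be relevant and admissible, with $|D|=d$. Since $S\subseteq T\cup D$, we have $Z'_D=\tilde X_D+\Xi'$, where column $i$ of $\Xi'$ is the restriction to $D$ of $3\Gamma_iW_i(y_i'-\nu_i)$. Define $\Xi''$ in the same way. For a fixed $d\times N$ matrix $F$, (\ref{lin}) and (\ref{mb}) give
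\begin{equation}\label{sub}
\PP\big(y'(j)\le b_j\text{ for all }j,\ \ \langle F,\Xi'\rangle>6\sigma\sqrt u\,\|F\|_F\big)\le e^{-u}.
\end{equation}
The same bound holds for $y''$ and $\Xi''$.

Given also $y'$, there are at most $(N+1)^d\le e^{dL}$ matrices $F$ whose row $l$ lies in $\mathcal F((z')^l)$ for each $l\in D$. Each has $\|F\|_F=\sqrt d$. Let $\mathcal E_2$ be the event that (\ref{caps}) holds and
\begin{equation}\label{second}
|\langle F,\Xi''\rangle|\le18\sigma d\sqrt L
\end{equation}
for all these $F$ and all relevant admissible pairs. Taking $u=9dL$ gives
\[
\PP(\mathcal E_2^c)\le p/128+\sum_{d\ge1}4K^{2d}e^{-8dL}\le p/2 .
\]
For $T=S$ we have $Z_D''=\Xi''$, so (\ref{second}) implies (\ref{Wcon}). Thus $\tilde X\in\mathcal S_W$ on $\mathcal E_2$. \qed

\subsection{Proof of Theorem \ref{thmLS}}

We work on $\mathcal E_1$. Since $\tilde X$ is feasible, a solution $\hat X$ exists, and $T=\RS(\hat X)$ has at most $s$ elements. Let $D=S\setminus T$ and $d=|D|$. If $d=0$, then $T=S$ and we are done. Let $d\ge1$.

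\emph{The global bound.} As in \cite{CRN},
\[
\kappa\|\tilde X_D\|_F\le\kappa\|\hat X-\tilde X\|_F\le\|\lambda(\hat X)-\lambda\|_2\le2\sqrt{\epsilon_{LS}} .
\]

\emph{The local bound.} Let $Q=Q_{T,D}$. As $P_{T\cup D}\lambda=\lambda$, we have $Q\lambda=\lambda-P_T\lambda=\lambda(\tilde X-X')$ for some real matrix $X'$ with $\RS(X')\subseteq T$. Hence
\[
\lambda\tp Q\lambda=\|Q\lambda\|_2^2\ge\kappa^2\|\tilde X_D\|_F^2 .
\]
Each block of $Q$ has squared Frobenius norm at most $d$, so $V(Q)\le d\sum_i\mu_i^2$. The pair $(T,D)$ is relevant, so $Q$ is $d$-regular. By (\ref{UH}), $U(Q\circ Q)\le\frac32V(Q)+1136dLb$, and therefore $r_d(Q)\le C_1dR$. Since $\hat X$ is feasible, $U(Q)\le r_d(Q)$. Now (\ref{UG}) gives
\[
\tfrac34\lambda\tp Q\lambda\le r_d(Q)+32\sqrt{dLV(Q)}+112dLb\le C_2dR .
\]

\emph{The pattern.} Since $\|\tilde X_D\|_F^2\ge d\gamma^2$, the two bounds contradict (\ref{new}) when $d\ge1$. \qed

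\subsection{Proof of Theorem \ref{thmW}}

We keep the notation of the proof of Proposition \ref{propCov} and again condition on $y^0$. Fix $T\ne S$ with $|T|\le s$, and let $D=S\setminus T$ and $d=|D|\ge1$. By (\ref{Wcond}), $\kappa_*>0$, so $(T,D)$ is admissible. By (\ref{mb}), $\sigma^2\le45/\kappa_*^2$. We show that (\ref{Wcon}) is violated.

\emph{Step 1: at least half of the rows have small noise.} For $l\in D$ put
\[
n_l=n(\tilde x^l),\qquad k_l=\min\{N,\lceil4(n_l+n_l^2/L)\rceil\},\qquad g_l=\log(eN/k_l),\qquad \omega_l=\sqrt{k_lg_l+L} .
\]
In each coordinate subspace of $\mathbb{R}^N$ of dimension $k_l$, take a $1/2$-net of the unit sphere with at most $5^{k_l}$ points. The union $\mathcal N_l$ of these nets has at most $\binom N{k_l}5^{k_l}\le e^{3k_lg_l}$ points. Let
\[
\mathcal W_l=\{\omega_lv:v\in\mathcal N_l\}\cup\{-\sqrt L\,\tilde x^l/\|\tilde x^l\|_2\}.
\]
Every $v\in\mathcal W_l$ has $\|v\|_2^2\ge L$, and $\sum_{v\in\mathcal W_l}e^{-3\|v\|_2^2}\le2e^{-3L}\le1$.

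Write $\xi^l$ for row $l$ of $\Xi'$. Call $l$ \emph{bad} if $\langle v,\xi^l\rangle>30\sigma\|v\|_2^2$ for some $v\in\mathcal W_l$. If more than $d/2$ rows are bad, there is a matrix $F$ with rows in $\mathcal W_l\cup\{0\}$ such that $\|F\|_F^2\ge dL/2$ and $\langle F,\Xi'\rangle>30\sigma\|F\|_F^2$. Apply (\ref{sub}) with $u=25\|F\|_F^2$. The probability that such an $F$ exists and (\ref{caps}) holds is at most
\[
e^{-11dL}\sum_Fe^{-3\|F\|_F^2}\le2^de^{-11dL}\le e^{-4dL}.
\]
We sum over $T$ using (\ref{sum}). With probability at least $1-p$, the event $\mathcal E_2$ occurs and, for every $T$, at most half of the rows in $S\setminus T$ are bad. We work on this event.

\emph{Step 2: every other row supplies a direction.} We claim that if $l\in D$ is not bad, then
\begin{equation}\label{dir}
\langle f,\tilde x^l\rangle>72\sigma\sqrt L\quad\text{for some }f\in\mathcal F((z')^l).
\end{equation}
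The set $\mathcal F(z)$ does not change when $z$ is multiplied by a positive number. So put $x=\tilde x^l/\sigma$, $\xi=\xi^l/\sigma$, $z=x+\xi$ and $\rho=\|x\|_2$, drop the index $l$, and write $\Psi=\Psi(n)$. Then $\|x\|_1=\rho\sqrt n$ and $\rho^2\ge C_3\Psi$, where $C_3=C/45$ is as large as we wish. Since $l$ is not bad,
\[
\langle x,\xi\rangle\ge-30\rho\sqrt L,\qquad \|\xi_I\|_2\le60\omega\quad\text{whenever }|I|=k .
\]

Suppose first that $n^2>NL$. Then $\Psi\ge NL/(2n)$. The normalized all-ones vector $f$ has $\langle f,x\rangle^2=\rho^2n/N\ge C_3L/2$, which gives (\ref{dir}).

Suppose now that $n^2\le NL$. Then $n^2/L\le k\le5(n+n^2/L)$, so
\[
1\le g\le1+\log(NL/n^2)\le3\log(1+NL/n^2).
\]
It follows that
\[
ng+L\le3\Psi,\qquad L\omega^2\le5(Ln+n^2)g+L^2\le5(ng+L)^2\le49\Psi^2 .
\]
Let $f=f_k(z)$, and let $I$ be the set of $k$ retained indices. Then $\|f\|_2\le\rho+60\omega$. Let $t$ be the largest entry of $z_+$ outside $I$, with $t=0$ if $k=N$. If $k<N$, then $k\ge4n$ and
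\[
t\le\|f\|_1/k\le\|x\|_1/k+60\omega/\sqrt k .
\]
In both cases,
\[
t\|x\|_1\le\rho^2/4+60\rho\sqrt{ng+L}\le\rho^2/4+104\rho\sqrt\Psi .
\]
We have $f\ge z-t$ entrywise, and $x\ge0$. Therefore
\[
\langle f,x\rangle\ge\rho^2+\langle x,\xi\rangle-t\|x\|_1\ge\tfrac34\rho^2-134\rho\sqrt\Psi\ge\rho^2/2 .
\]
In particular $f\neq0$, and
\[
\frac{\langle f,x\rangle}{\|f\|_2}\ge\frac{\rho^2}{2\rho+120\omega}\ge\frac{\sqrt L}{2/\sqrt{C_3}+840/C_3}>72\sqrt L .
\]
This proves (\ref{dir}).

\emph{Step 3: the pattern $T$ is excluded.} Form $F$ from the vectors in (\ref{dir}) for the rows that are not bad, and from the normalized all-ones vector for the bad rows. As $\tilde X\ge0$, we have $\langle F,\tilde X_D\rangle>36\sigma d\sqrt L$. By (\ref{second}), $\langle F,Z_D''\rangle>18\sigma d\sqrt L$, which violates (\ref{Wcon}). Thus $S$ is the only feasible pattern with at most $s$ rows. \qed

\subsection{Proof of Proposition \ref{propLow}}

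Put $\alpha=\Psi(n)/(4n)$, so that the positive entries of the new row equal $\sqrt{\alpha/J}$. Let $\PP_0$ be the law of $y$ under $X^0$. Let $\PP_l$ be its law when row $l$ is filled on a uniformly random set $I\subseteq[N]$ of size $n$.

For Poisson vectors with means $\lambda'$ and $\lambda''$, the product of the two likelihood ratios with respect to $\PP_0$ has expectation
\[
\exp\sum_j\frac{(\lambda'(j)-\lambda^0(j))(\lambda''(j)-\lambda^0(j))}{\lambda^0(j)}
\]
under $\PP_0$. Hence, with $I'$ an independent copy of $I$,
\[
\E_0\Big(\frac{d\PP_l}{d\PP_0}\Big)^2\le\E e^{\alpha|I\cap I'|}\le\Big(1+\frac nN(e^\alpha-1)\Big)^n .
\]
For the last step, expand $\prod_{i\in I}(1+(e^\alpha-1)1\{i\in I'\})$ and use $\PP(E\subseteq I')\le(n/N)^{|E|}$.

By the definition of $\Psi$, either $\alpha\le L/(2n)$ or $\alpha\le\frac12\log(1+NL/n^2)$. In the second case $e^\alpha-1\le NL/(2n^2)$. In both cases the second moment is at most $e^{L/2}$. Independent randomization does not change it.

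Suppose that an estimator fails on none of the matrices. Let $\mathcal A_l$ be the event that it returns the pattern $\RS(X^0)\cup\{l\}$. These events are disjoint, and each is an error under $\PP_0$. So $\PP_0(\mathcal A_l)\le2p/K=2e^{-L}$ for some $l\in\mathcal L$. By the Cauchy--Schwarz inequality and $e^L\ge16$,
\[
\tfrac9{16}\le\PP_l(\mathcal A_l)^2\le e^{L/2}\,\PP_0(\mathcal A_l)\le2e^{-L/2}\le\tfrac12 ,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thmLow}}

\emph{The mixing matrices.} All $A_i$ equal one matrix $A$ with columns $a_l$. Divide the detectors into $s$ blocks of size $q^2$ and one extra detector, and identify the first block with $\mathbb{F}_q^2$.
\begin{itemize}
\item For $l\le s$, the column $a_l$ equals $1/q$ on block $l$ and zero elsewhere.
\item The column $a_{s+1}$ is the indicator of the extra detector plus $(a_1+a_2)/50$.
\item The other columns follow DeVore \cite{DeV}. They are $q^{-1/2}$ times the indicators of the graphs of distinct polynomials over $\mathbb{F}_q$ of degree at most $h=\lceil\log_2K\rceil$. There are $q^{h+1}\ge K$ such polynomials.
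\end{itemize}
Omit the term $(a_1+a_2)/50$ for the moment. All columns then have unit norm. Two polynomial columns have inner product at most $h/q$, each has inner product $q^{-1/2}$ with $a_1$, and all other inner products vanish. So the Gram matrix of any $2s$ columns is within $2sh/q+\sqrt{2s/q}\le0.021$ of the identity in operator norm. The singular values of these columns therefore lie within $0.021$ of one. The omitted term has operator norm $\sqrt2/50\le0.029$. Hence $\delta_{2s}\le1/20$.

\emph{Parts 1 and 3.} Let the first $s-1$ rows of $X^0$ have all entries equal to $\bar\mu q/2$, and let the other rows vanish. The intensity on the first $s-1$ blocks is $\bar\mu/2$. Proposition \ref{propLow} applies with $\mathcal L=\{s+2,\dots,K\}$ and $J=2/\bar\mu$. The new row has squared norm $\bar\mu\Psi(n)/8$.

Since $1+NL\le e^{2L}$, we have $\alpha\le L$. So the entries of the new row are at most $\sqrt{L\bar\mu/2}\le\bar\mu\sqrt q/2$. It follows that all the matrices involved lie in $\mathcal X$ and have $\gamma^2\ge\bar\mu\Psi(n)/8$.

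For part 1, take $n=\min\{N,\lceil\sqrt{NL}\rceil\}$. If $N\le L$, then $\Psi(n)\ge L\ge(\sqrt{NL}+L)/2$. Otherwise $\sqrt{NL}\le n\le2\sqrt{NL}$, and $\Psi(n)\ge L+NL/(2n)\ge(\sqrt{NL}+L)/4$.

For part 3, we have $\kappa_*^2\ge(19/20)^2/(2\bar\mu)\ge0.45/\bar\mu$. So the new row satisfies (\ref{Wcond}) with constant $1/20$. The nonzero rows of $X^0$ satisfy it too, because their squared norm is $N\bar\mu^2q^2/4$ and $\Psi(N)\le2L\le2\bar\mu$.

\emph{Part 2.} Let $\gamma=\log(1/p)/100$. Let $X$ have entries $X(l,1)=\gamma$ for $l\le s$ and zeros elsewhere. Its peak intensity is $\gamma/q\le\bar\mu$, so $X\in\mathcal X$. Obtain $X'$ from $X$ by setting rows $1$ and $2$ to zero and putting $X'(s+1,1)=50\gamma$. Then $X'$ has $s-1$ nonzero rows.

The vectors $\lambda(X)$ and $\lambda(X')$ differ only at the extra detector of the first measurement, where they equal $0$ and $50\gamma$. Under $X'$ this detector records nothing with probability $e^{-50\gamma}=\sqrt p$. Hence $\PP_{X'}(\mathcal A)\ge\sqrt p\,\PP_X(\mathcal A)$ for every event $\mathcal A$. Take $\mathcal A=\{\|\hat X\|_{R^0}\ge s\}$. Honesty gives $\PP_{X'}(\mathcal A)\le p$, so $\PP_X(\mathcal A)\le\sqrt p\le1/2$. The estimator fails on $X$. \qed

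\subsection{Proof of Theorem \ref{thmAlg}}

Replacing $(A_i,B_i,\tilde X)$ by $(wA_i,B_i/w,\tilde X/w)$ changes neither the data nor the output, so we assume $w=1$. Throughout, $|T|\le s$ and $1\le|E|\le s$. We write $D=S\setminus T$, $d=|D|$ and $\rho(T)=\|\tilde X_D\|_F$. Let $\bar X$, which depends on $T$, have columns $\Theta_i\lambda_i$. Then $\lambda\tp G_{T,E}\lambda=\|\bar X_E\|_F^2$.

\emph{Step 1: deterministic bounds.} Fix $i$ and drop it from the notation. With $\Pi=\Phi_T\Phi_T^+$,
\[
\|\Theta_Ez\|_2^2\le(20/19)^2\|\Pi Bz\|_2^2+(21/20)^2\|(\mathrm{Id}-\Pi)Bz\|_2^2\le2\|z\|_2^2 .
\]
Each block of $G_{T,E}$ has rank at most $|E|$. Hence
\begin{equation}\label{Gb}
\|G_{T,E}\|\le2,\qquad V(G_{T,E})\le4|E|\sum_i\mu_i^2 .
\end{equation}
The Gram matrix of at most $2s$ columns of $\Phi$ is within $\delta=0.1025$ of the identity. So $c=\Phi_T^+\Phi_D\tilde x_D$ satisfies $\|c\|_2\le\frac\delta{1-\delta}\|\tilde x_D\|_2$. With $E'=E\setminus T$,
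\[
\bar x_T-\tilde x_T=c,\qquad
\bar x_{E'}-\tilde x_{E'}=\big(\Phi_{E'}\tp\Phi_D\tilde x_D-\tilde x_{E'}\big)-\Phi_{E'}\tp\Phi_Tc .
\]
The sets $E'\cup D$ and $E'\cup T$ have at most $2s$ elements. So the second vector has norm at most $\delta\|\tilde x_D\|_2+\delta\|c\|_2\le\frac\delta{1-\delta}\|\tilde x_D\|_2$. Summing squares over $i$ and using $\sqrt2\,\delta/(1-\delta)\le1/6$, we obtain
\begin{equation}\label{bias}
\|\bar X_E-\tilde X_E\|_F\le\rho(T)/6 .
\end{equation}

For $d\ge1$ let $H_T=\sum_{l\in D}G_{T,l}\circ G_{T,l}$. The blocks of $G_{T,l}$ have the form $\theta\theta\tp$ with $\|\theta\|_2^2\le2$. So row $j$ of $H_T$ has sum at most $2G_{T,D}(j,j)\le4$. By (\ref{Gb}), $\lambda\tp H_T\lambda\le4d\sum_i\mu_i^2$.

\emph{Step 2: the event.} The number of choices of $(T,E)$ with $d+|E|=r$ is at most $\sum_{a=1}^rK^{2(r-a)}K^a\le K^{2r}$. By Lemma \ref{lemU}, (\ref{sum}) and (\ref{reg}), the following hold together with probability at least $1-p$: the event $\Omega_0$ occurs, every $G_{T,E}$ is $(d+|E|)$-regular, and every $H_T$ satisfies (\ref{UH}) with $u=4dL$ and $h=4$. On this event, (\ref{UG}) and (\ref{Gb}) give
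\begin{equation}\label{score}
\big|U(G_{T,E})-\|\bar X_E\|_F^2\big|\le\tfrac14\|\bar X_E\|_F^2+C_4(d+|E|)R .
\end{equation}
The Cauchy--Schwarz inequality and (\ref{UH}) give
\begin{equation}\label{radii}
\sum_{l\in D}r_1(G_{T,l})\le46\sqrt{dL\,U(H_T)}+3280\,dL\hat b\le C_5dR .
\end{equation}

\emph{Step 3: the algorithm does not stop at $k<s$.} If $|T|<s$, then $d\ge1$. By (\ref{bias}) and (\ref{score}), for $C$ large,
\[
\sum_{l\in D}U(G_{T,l})\ge\tfrac34\big(\tfrac56\big)^2\rho(T)^2-2C_4dR\ge d\big(\gamma^2/2-2C_4R\big)>C_5dR .
\]
By (\ref{radii}), some $l\in D$ violates the stopping rule.

\emph{Step 4: the algorithm returns $S$ at $k=s$.} Let $T'$ be the iterate that follows $T$. Put $\rho'=\rho(T')$ and $d'=|S\setminus T'|$. We claim that $\rho'\le\rho(T)/2$. Suppose not. Then $d'\ge1$, and the sets $E_1=S\setminus T'$ and $E_2=T'\setminus S$ both have $d'$ elements. The selection rule gives $U(G_{T,E_1})\le U(G_{T,E_2})$. By (\ref{bias}), $\|\bar X_{E_1}\|_F\ge2\rho'/3$ and $\|\bar X_{E_2}\|_F\le\rho'/3$. So (\ref{score}) yields
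\[
\tfrac13(\rho')^2\le\tfrac5{36}(\rho')^2+2C_4(d+d')R .
\]
But $(d+d')\gamma^2\le\rho(T)^2+(\rho')^2\le5(\rho')^2$. Hence $7/36\le10C_4/C$, which is false for $C$ large. This proves the claim.

At the start, $\rho(\emptyset)=\|\tilde X\|_F\le\frac{20}{19}\|\lambda\|_2\le\frac{20}{19}K\mu<K\hat b$. After $\lceil\log_2(K\hat b)\rceil$ iterations we have $\rho(T)<1\le\gamma$, so $T=S$. For $l\notin S$, the matrix $G_{S,l}$ is $1$-regular and $G_{S,l}\lambda=0$. By Lemma \ref{lemNull}, the stopping rule is met. \qed

\end{document}
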